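# ON THE REUSE OF ONE SAMPLE IN MULTISTAGE STOCHASTIC PROGRAMS: LONG HORIZONS

Claude

*Autonomous unpublished manuscript*

A multistage stochastic program driven by independent, identically distributed innovations can be approximated by inserting one empirical distribution, based on $N$ observations, into all $T$ stages. We ask what this does when $T$ is large. The innovations are assumed to lie in $[0,1]^s$, $s\ge3$, the cost is 1-Lipschitz in each of them, and every decision is chosen freely from a fixed finite set. The worst-case error per stage of the empirical optimal value is shown to be of exact order $N^{-1/2}\min(T,N)^{1/2-1/s}$. For fixed $s$, the minimax loss per stage of a policy learned from the sample has the same order. The optimal policy of the empirical problem can miss this order by a power of $N$: for binary decisions, large $N$ and $T\ge CN^{2/3}\ln^2N$, its worst-case loss per stage is of order $N^{-1/s}$.

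*Keywords:* multistage stochastic programming problem, empirical estimate, autoregressive sequence, Wasserstein metric, minimax rate

*AMS Subject Classification:* 90C15, 62C20

## 1. INTRODUCTION

Let $\xi^k=A\xi^{k-1}+\eta^k$, $k=1,\dots,T$, where $A$ and $\xi^0$ are known and the $s$-dimensional innovations $\eta^k$ are independent with a common law. A decision $x^k\in\mathcal X$ is taken after $\eta^1,\dots,\eta^{k-1}$ have been observed. The total cost can be written as a function $g(\bar x^T,\bar\eta^T)$, where $\bar x^k=[x^1,\dots,x^k]$ and similarly for other sequences. To every law $G$ of the innovations there corresponds the problem:

Find

$$\varphi(G)=g_G^0,\tag{1}$$

where $g_G^T=g$ and

$$g_G^{k-1}(\bar x^{k-1},\bar u^{k-1})=\min_{x^k\in\mathcal X}\int g_G^k(\bar x^k,\bar u^k)\,G(\mathrm du^k),\qquad k=1,\dots,T.\tag{2}$$

We denote by $\pi_G$ the policy that selects a minimizer in (2) at every history, with ties resolved by a fixed ordering of $\mathcal X$. The true law is denoted by $F$ and the true expected cost of a policy $\pi$ by $J_F(\pi)$. The *loss* of $\pi$ is $\Delta_F(\pi)=J_F(\pi)-\varphi(F)$.

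Kaňková and Šmíd [12] replace $F$ by the same $N$-point law in every stage. A deterministic grid gives them an error of order essentially $N^{-1/s}$. The empirical law $F_N$ gives $N^{-v}$ for every $v<\frac12$, whatever the dimension. In both results the horizon is fixed.

In their empirical problem the same $N$ points recur in all stages, and a long sequence of decisions can record much information about these points. This suggests a question. *For how many stages can one sample be reused before its advantage over the grid is lost, and is the answer the same for the optimal value and for the optimal policy?*

The two answers differ. Under assumptions A.1–A.3 below, for binary decisions, fixed $s\ge3$ and large $N$, we obtain the following exact worst-case orders.

| Expected quantity, divided by $T$ | Order | Horizons |
|---|---|---|
| error of $\varphi(F_N)$ | $N^{-1/2}\min(T,N)^{1/2-1/s}$ | all $T\ge2$ |
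| loss under the best use of the sample | $N^{-1/2}\min(T,N)^{1/2-1/s}$ | all $T\ge2$ |
| loss of $\pi_{F_N}$ | $N^{-1/2}T^{1/2-1/s}$ | $2\le T\le N^{1/4}$ |
| loss of $\pi_{F_N}$ | $N^{-1/s}$ | $T\ge CN^{2/3}\ln^2N$ |

Thus the optimal value falls back to the rate of the grid only after about $N$ stages. The policy has already done so after about $N^{2/3}$ stages, although the same data contain a much better policy.

Sample sizes for trees built by conditional sampling are estimated in [18]. Limit theorems for empirical dynamic programming can be found in [6, 14, 19]. Bounds in terms of the Wasserstein metric appear in [11, 21], and [21] obtains the rate $N^{-1/2}$ for discounted problems under further regularity. For discounted problems with finitely many controlled states, [15] attains the minimax rate up to logarithms by a variance-reduced algorithm. To our knowledge, the transition from $N^{-1/2}$ to $N^{-1/s}$ with the horizon has not been determined before.

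For finite Markov decision processes with a simulator, the optimal policy of the empirical model is minimax optimal up to logarithms [1, 13]. Our main result, Theorem 4, shows that this fails for the scheme of [12]. Empirical minimizers are also known to fail in one-stage problems of high dimension [10, 17]. There the cause is a decision space that is large relative to $N$. In Theorem 4 a whole decision sequence may consist of only $o(N)$ bits.

## 2. PROBLEM ANALYSIS

Throughout the paper we make the following assumptions.

A.1 The innovations take values in $U=[0,1]^s$, $s\ge3$, equipped with the maximum norm.

A.2 $T\ge2$, the set $\mathcal X$ has $\kappa$ elements, $2\le\kappa<\infty$, and
$$|g(\bar x,\bar u)-g(\bar x,\bar v)|\le\sum_{k=1}^T\|u^k-v^k\|\qquad\text{for }\bar x\in\mathcal X^T,\ \bar u,\bar v\in U^T.$$

A.3 $F_N$ is the empirical law of independent observations $\zeta^1,\dots,\zeta^N$ from $F$, which are independent of $\bar\eta^T$.

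If $a=\sum_{j\ge0}\|A^j\|<\infty$, then a cost that is 1-Lipschitz in each $\xi^k$ satisfies the inequality in A.2 after division by $a$. Conversely, a cost satisfying A.2 is $(1+\|A\|)$-Lipschitz in each $\xi^k$. For stable $A$, therefore, the passage to innovations hides no dependence on $T$.

We set

$$H=T\ln(2\kappa),\qquad h=\min(H,N),\qquad \psi=N^{-1/2}h^{1/2-1/s}.\tag{3}$$

Note that $H\ge T$. Let $\mathcal L$ be the class of 1-Lipschitz functions on $U$. We write $Gf=\int f\,\mathrm dG$, and $W(F,G)=\sup_{f\in\mathcal L}|(F-G)f|$ is the Wasserstein metric. The letter $C$ denotes absolute constants.

Integration and minimization preserve Lipschitz constants, so $g_G^k(\bar x^k,\bar u^{k-1},\cdot)\in\mathcal L$. For two laws $F,G$ put

$$e^k_{F,G}(\bar x,\bar u)=(F-G)\,g_G^k(\bar x^k,\bar u^{k-1},\cdot).$$

Let $\bar x_G(\bar u)$ be the decision sequence produced by $\pi_G$ along $\bar u$.

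**Lemma 1.** If $F,G$ are arbitrary laws on $U$, then

$$\Delta_F(\pi_G)\le\sum_{k=1}^T\int\big[e^k_{F,G}(\bar x_G(\bar u),\bar u)-e^k_{F,G}(\bar x_F(\bar u),\bar u)\big]F^{\otimes T}(\mathrm d\bar u),\tag{4}$$

$$|\varphi(F)-\varphi(G)|\le\sum_{k=1}^T\int\max_{\bar x}|e^k_{F,G}(\bar x,\bar u)|\,F^{\otimes T}(\mathrm d\bar u),\tag{5}$$

$$\sup|g_F^k-g_G^k|\le T\,W(F,G),\qquad k=0,\dots,T.\tag{6}$$

Proof. Run a policy $\pi$ on innovations of law $F$. By (2), the conditional expectation of $g_G^k$ given $\bar\eta^{k-1}$ is at least $g_G^{k-1}+e^k_{F,G}$. Hence

$$J_F(\pi)-\varphi(G)\ge\sum_k\mathsf E\,e^k_{F,G},$$

with equality for $\pi=\pi_G$. Apply this to $\pi_G$ and to $\pi_F$. Subtraction gives (4), and the relation $\varphi(F)=J_F(\pi_F)\le J_F(\pi_G)$ gives (5). Finally, (6) follows from (5) applied to the last $T-k$ stages. □

**Remark 1.** For comparison, suppose that every stage receives its own independent sample of size $N$. The argument above still applies. For fixed $\bar x,\bar u$, the terms $e^T,\dots,e^1$ are now martingale differences. Hoeffding's lemma gives $\mathsf E\max_{\bar x}|\sum_ke^k|\le\sqrt{TH/(2N)}$. Both the error and the loss per stage are then at most $\sqrt{2\ln(2\kappa)/N}$ in expectation, for every $T$. The deterioration studied below is therefore absent from a tree of the same size without reuse.

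## 3. ONE–STAGE PROBLEMS

This section collects the auxiliary assertions. For the inequalities of Hoeffding, Bernstein, McDiarmid and Pinsker see [3].

### 3.1. Empirical estimates

We use the multiscale decomposition that goes back to Dudley [9]. Partition $U$ into $2^{is}$ dyadic cubes, and let $c_i(u)$ be the centre of the cube containing $u$. Put $\|F-G\|_i=\sum_Q|F(Q)-G(Q)|$, the sum being over these cubes.

For $f\in\mathcal L$, the function $f\circ c_i-f\circ c_{i-1}$ is constant on each cube and bounded by $2^{-i-1}$. Consequently, for every $l\ge0$,

$$|(F-G)(f\circ c_l)|\le D_l(F,G):=\sum_{i=1}^l2^{-i-1}\|F-G\|_i,\qquad |f-f\circ c_l|\le2^{-l-1}.\tag{7}$$

From now on $l$ is defined by $2^{ls}\le h<2^{(l+1)s}$. We have

$$\mathsf E\|F_N-F\|_i\le\sum_Q\sqrt{F(Q)/N}\le2^{is/2}N^{-1/2}.$$

Summing a geometric series with ratio $2^{s/2-1}\ge\sqrt2$, and using $2^{-l}\le2h^{-1/s}$, we get

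$$\mathsf ED_l(F_N,F)\le\sum_{i=1}^l2^{-i-1}2^{is/2}N^{-1/2}\le2\psi,\qquad 2^{-l}\sqrt{h/N}\le2\psi.\tag{8}$$

The same computation with $N$ in place of $h$ gives the classical bound

$$\mathsf EW(F_N,F)\le4N^{-1/s}.\tag{9}$$

**Proposition 1.** Let $I\subset\{1,\dots,N\}$ be fixed, $|I|\le T$. If a family of at most $\kappa^T$ functions $f\in\mathcal L$ depends on the sample only through $\zeta^i$, $i\in I$, then

$$\mathsf E\max_f|(F_N-F)f|\le6\psi.$$

Proof. By (7) and (8), it suffices to prove the bound $4\psi$ for the remainders $\tilde f=f-f\circ c_l$. If $H\ge N$, it follows from $|(F_N-F)\tilde f|\le2^{-l}$.

Let $H<N$. In $F_N$, but not in $\tilde f$, replace the observations indexed by $I$ with independent copies. This changes $F_N\tilde f$ by at most $2^{-l}T/N$ and makes the empirical law independent of the family. Hoeffding's maximal inequality then gives the bound

$$2^{-l}\Big(\frac TN+\sqrt{\frac{\ln(2\kappa^T)}{2N}}\Big)\le2\cdot2^{-l}\sqrt{H/N}\le4\psi.\qquad□$$

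For functions that depend on the whole sample we quote a result of Bousquet, Klochkov and Zhivotovskiy.

**Proposition 2.** [4, Section 3] Let $N\ge2$ and $v\ge2$, and let a function $f$ on $U$ be determined by the sample. If

1. $|f|\le b$,
2. replacing one observation changes $f$ by at most $\gamma$ in the supremum norm,

then

$$\big(\mathsf E|(F_N-F)f|^v\big)^{1/v}\le C\big(v\gamma\ln N+b\sqrt{v/N}\big).$$

### 3.2. Predictive distributions

The next assertion concerns a random $F$. It says that, for a suitable sample size, one further scenario and one decision sequence change the prediction of the next innovation only slightly.

**Proposition 3.** Let $l'\ge l$, and let $F$ be drawn at random from a finite set of laws on $c_{l'}(U)$. If

1. given $F$, the vectors $\eta^1,\dots,\eta^T,\zeta^1,\zeta^2,\dots$ are independent with law $F$,
2. $X$ is a function of $(F,\bar\eta^T)$ with at most $\kappa^T$ values,
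3. $G_n=\mathsf E[F\mid\bar\zeta^n]$ and $G_n'=\mathsf E[F\mid\bar\zeta^n,\bar\eta^T,X]$,

then there exists $n\le N$ such that $\mathsf EW(G_n,G_n')\le8\sqrt s\,\psi$.

Proof. Both laws are carried by $c_{l'}(U)$, so $W(G_n,G_n')\le D_{l'}(G_n,G_n')$. We bound the average of $\mathsf ED_{l'}$ over the integers $n\in[N/2,N]$. There are at least $N/2$ of them.

Let $i\le l$, and let $Q$ be a cube of level $i$. Conditional expectation is a contraction in $L_1$ and is the best predictor in $L_2$. Hence

$$\mathsf E|G_n'(Q)-G_n(Q)|\le\mathsf E|F(Q)-G_n(Q)|\le\big(\mathsf E|F(Q)-F_n(Q)|^2\big)^{1/2}\le\sqrt{\mathsf EF(Q)/n}.$$

As in (8), these levels contribute at most $2\sqrt2\,\psi$.

Now fix $i>l$ and put $Y_n=c_i(\zeta^{n+1})$. The measures $G_n$ and $G_n'$ are conditional laws of $\zeta^{n+1}$. With $\mathsf I$ denoting mutual information, Pinsker's inequality gives

$$\tfrac12\mathsf E\|G_n'-G_n\|_i^2\le\mathsf I(Y_n;\bar\eta^T\mid\bar\zeta^n)+\mathsf I(Y_n;X\mid\bar\zeta^n,\bar\eta^T).\tag{10}$$

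The last term does not decrease if $Y_n$ is replaced by $\zeta^{n+1}$. By the chain rule, its sum over $n$ is at most the entropy of $X$, hence at most $T\ln\kappa$.

Put $a_n=\mathsf I(Y_n;F\mid\bar\zeta^n)\ge0$. This is the conditional entropy of $Y_n$ given $\bar\zeta^n$, minus a constant independent of $n$. By exchangeability, the first term on the right of (10) equals $a_n-a_{n+T}$. Its sum over $n$ telescopes and is at most $T\sup_{n\ge N/2}a_n$.

The number $a_n$ is also the expected Kullback–Leibler divergence of $F$ from $G_n$ on the cubes of level $i$. Any other estimate in place of the posterior mean gives an expected divergence at least as large. Take Laplace's estimate $(\nu_Q+1)/(n+2^{is})$, where $\nu_Q=nF_n(Q)$. Since $F(Q)\,\mathsf E[(\nu_Q+1)^{-1}\mid F]\le(n+1)^{-1}$, Jensen's inequality yields

$$a_n\le\ln\frac{n+2^{is}}{n+1}\le\ln\big(1+2^{(i-l)s+1}\big)\le(i-l)s\qquad\text{for }n\ge N/2.$$

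Here we used $2^{ls}\le N$ and $s\ge3$.

The average of $\mathsf E\|G_n'-G_n\|_i^2$ is therefore at most $8(i-l)sH/N$. It is also at most 4, so $H$ may be replaced by $h$. By (8), the levels above $l$ contribute at most

$$\sum_{j\ge1}2^{-l-j-1}\sqrt{8jsh/N}\le2\sqrt{8s}\,\psi.$$

Finally, $2\sqrt2+2\sqrt{8s}\le8\sqrt s$. □

### 3.3. Separated points and check sums

For every integer $K\ge2$, a regular grid in $U$ contains a set $Z$ of $K$ points at mutual distances at least $\delta=K^{-1/s}$. For $w\subset Z$ put

$$b_w(u)=\max_{z\in w}(\delta-\|u-z\|)_+,\qquad b_\emptyset=0.\tag{11}$$

Then $b_w\in\mathcal L$, and $b_w=\delta\mathbf 1_w$ on $Z$.

We also need a standard fact from coding theory. For its use as a short summary of a set see [7].

**Proposition 4.** Let $p>q$ be a prime. For $w\subset\{1,\dots,q\}$ let

$$\sigma(w)=\Big(\sum_{z\in w}z^i \bmod p\Big)_{i=1}^d\in\mathbb F_p^d.$$

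If $w\ne w'$ and $\sigma(w)=\sigma(w')$, then $|w\triangle w'|>d$.

Proof. Suppose that $w\triangle w'$ has $v\le d$ elements. They are distinct and nonzero modulo $p$. The Vandermonde matrix $(z^i)$, $i\le v$, $z\in w\triangle w'$, is thus nonsingular. Yet it annihilates a vector with entries $\pm1$, a contradiction. □

## 4. MULTISTAGE PROBLEMS

### 4.1. The optimal value

**Theorem 1.** Let $N,T,\kappa,s$ be given. If A.1–A.3 are fulfilled, then

a. for every $g$, $F$ and $t>0$,
$$\mathsf E|\varphi(F_N)-\varphi(F)|\le6T\psi,\qquad \mathsf P\{|\varphi(F_N)-\varphi(F)|>T(6\psi+t)\}\le e^{-2Nt^2},$$

b. there exist $g$ and $F$ with $\varphi(F)-\mathsf E\varphi(F_N)\ge T\psi/32$.

Proof. a. Apply (5) to the pair $(F_N,F)$. The $k$th integral is an average, over indices $i_1,\dots,i_{k-1}$, of

$$\max_{\bar x}\big|(F_N-F)\,g_F^k(\bar x^k,\zeta^{i_1},\dots,\zeta^{i_{k-1}},\cdot)\big|.$$

By Proposition 1, each of these terms has expectation at most $6\psi$. By (6), replacing one observation changes $\varphi(F_N)$ by at most $T/N$. McDiarmid's inequality gives the second assertion.

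b. Put $b=\lfloor\log_2\kappa\rfloor$, $m=\min(b\lfloor T/2\rfloor,N)$ and $T_0=\lceil m/b\rceil$. Then $T_0\le\min(T/2,N)$ and $m\ge h/7$. Take $K=2m$ points $z_{j,\pm1}$, $j=1,\dots,m$, as in Section 3.3. Their separation $\delta$ satisfies

$$\delta\sqrt{m/N}\ge\psi/4.\tag{12}$$

Let the first $T_0$ decisions encode an arbitrary $y\in\{-1,1\}^m$, and define

$$g=\sum_{k>T_0}b_w(u^k),\qquad w=\{z_{j,-y_j}:j=1,\dots,m\}.\tag{13}$$

Let $F$ be uniform on $Z$, and let $Y_j$ be the difference between the numbers of observations at $z_{j,1}$ and at $z_{j,-1}$. Then

$$\varphi(F)-\varphi(F_N)=\frac{(T-T_0)\delta}{2N}\sum_{j=1}^m|Y_j|.$$

With $\lambda=N/m\ge1$ we have $\mathsf EY_j^2=\lambda$ and $\mathsf EY_j^4\le\lambda+3\lambda^2\le4\lambda^2$. Hölder's inequality gives $\mathsf E|Y_j|\ge\sqrt\lambda/2$. The expected difference is thus at least $T\delta\sqrt{m/N}/8$, and (12) completes the proof. □

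### 4.2. The best use of the sample

A *rule* assigns a policy $\hat\pi$ to the sample. It may use $g$ and independent randomization, but not $F$. For the upper bound below we pass to a Bayesian problem and estimate its loss by mutual information, a method taken from [5, 16]. The lower bound follows Assouad's method, see [20].

**Theorem 2.** Let $N,T,\kappa,s$ be given. If A.1–A.3 are fulfilled, then

a. for every $g$ there exists a rule with $\sup_F\mathsf E\Delta_F(\hat\pi)\le17\sqrt s\,T\psi$,

b. there exists $g$ such that every rule has $\sup_F\mathsf E\Delta_F(\hat\pi)\ge T\psi/128$.

Proof. a. Choose $l'\ge l$ with $2^{-l'}\le\psi$. Round all observations, and all innovations shown to the policy, by $c_{l'}$. Replacing $F$ by its rounded version changes both the expected cost of such a policy and the optimal value by at most $T2^{-l'-1}$. It therefore suffices to prove the bound $16\sqrt s\,T\psi$ for laws on the finite set $c_{l'}(U)$.

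On this set there are only finitely many nonrandomized rules, and the losses are bounded. By the minimax theorem for games in which one player has finitely many pure strategies [2], it suffices to attain the bound on average for each finitely supported prior distribution of $F$.

Fix such a prior. Apply Proposition 3 with $X=\bar x_F(\bar\eta^T)$, and use the policy $\pi_{G_n}$. By (4),

$$\mathsf E\Delta_F(\pi_{G_n})\le\sum_{k=1}^T\mathsf E\,(F-G_n)(f_k-f_k'),$$

where $f_k,f_k'\in\mathcal L$ are determined by $(\bar\zeta^n,\bar\eta^T,X)$. Conditioning on these variables replaces $F$ by $G_n'$. The sum is therefore at most $2T\,\mathsf EW(G_n,G_n')\le16\sqrt s\,T\psi$.

b. Take the cost (13). Put $\theta=\frac14\sqrt{m/N}$ and

$$F_\varepsilon(z_{j,\pm1})=\frac{1\pm\varepsilon_j\theta}{2m},\qquad\varepsilon\in\{-1,1\}^m.$$

Every $j$ with $y_j\ne\varepsilon_j$ adds $(T-T_0)\delta\theta/m$ to the loss. The vector $y$ is chosen from at most $N+T_0\le2N$ observations.

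If one sign $\varepsilon_j$ is changed, the Kullback–Leibler divergence between the two laws of these observations is at most

$$2N\,\frac\theta m\ln\frac{1+\theta}{1-\theta}\le\frac{6N\theta^2}m=\frac38.$$

Their total variation distance is thus below $\frac12$. For uniformly distributed $\varepsilon$, each $y_j$ is consequently wrong with probability at least $\frac14$. The mean loss is at least $T\delta\theta/8$, and (12) applies. □

The rule in part a is not explicit. It can, however, be taken to keep the form of the scheme in [12]: it selects one discrete law, uses it in all stages, and applies the resulting policy to rounded innovations.

### 4.3. The empirical policy

**Theorem 3.** Let $N\ge2$. If A.1–A.3 are fulfilled, then

$$\mathsf E\Delta_F(\pi_{F_N})\le T\min\Big\{8N^{-1/s},\ C\Big(\psi+\frac{TH\ln N}N\Big)\Big\}.$$

In particular, the right-hand side is $O(T\psi)$ if $\kappa=2$ and $T\le N^{1/4}$.

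Proof. The first bound follows from (4) and (9). It implies the second if $H\ge N$, so let $H<N$.

Fix $k,\bar x,\bar u$, and put $f=g^k_{F_N}(\bar x^k,\bar u^{k-1},\cdot)$. By (6) and (7), the remainder $f-f\circ c_l$ satisfies the assumptions of Proposition 2 with $b=2^{-l-1}$ and $\gamma=2T/N$. Take $v=H$. Passing to the maximum over $\bar x$ multiplies the moment bound by at most $\kappa^{T/H}\le e$. Together with (7) and (8), this gives

$$\mathsf E\max_{\bar x}|e^k_{F,F_N}(\bar x,\bar u)|\le C\Big(\psi+\frac{TH\ln N}{N}\Big).$$

Now use (4). For the last assertion, note that $T^{3/2+1/s}\le N^{11/24}$ when $T\le N^{1/4}$. □

The bound $N^{-1/s}$ turns out to be attained long before $T$ reaches $N$.

**Theorem 4.** There exist absolute constants $C_0,N_0$ with the following property. If

1. $s\ge3$, $\kappa=2$ and $N\ge N_0$,
2. $C_0N^{2/3}\ln^2N\le T\le N$,

then there exist $g$ and $F$ fulfilling A.1 and A.2 such that, under A.3 and however ties in (2) are resolved,

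$$\mathsf P\Big\{\Delta_F(\pi_{F_N})\ge\frac1{21}\,TN^{-1/s}\Big\}\ge1-\frac1N.$$

The idea is to make a policy pay for searching until the innovations fall into the sample. The empirical problem expects this to happen at once, while in reality it is very unlikely. The cost $g$ cannot refer to the sample, and $T$ binary decisions cannot describe it. They can, however, store check sums of it. Combined with the belief that the sample will recur, these check sums make the empirical value function distinguish sample points from all others.

Proof. All estimates below hold for $N$ larger than an absolute constant. Put

$$q=\lceil N^{2/3}\ln N\rceil,\qquad B=\lceil16N/q\rceil,\qquad m=\lceil2\log_2N\rceil,\qquad t=\sqrt{2q\ln N},$$

$$L=\lfloor N/(30t)\rfloor,\qquad\gamma=L/N,\qquad d=\lceil2m/\gamma\rceil,\qquad R=\lceil T/(2m)\rceil.$$

Let $F$ be uniform on a set $Z$ of $K=qB\in[16N,17N]$ points as in Section 3.3. Split $Z$ into blocks $Z_1,\dots,Z_B$ of $q$ points each. Identify every block with $\{1,\dots,q\}$, and define $\sigma$ on its subsets by Proposition 4, with a prime $p\in(q,2q]$.

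*Step 1. The problem.* The stages form four consecutive phases.

I. *Commitment.* The decisions encode an arbitrary $y=(y_1,\dots,y_B)$ with $y_j\in\mathbb F_p^d$.

II. *Search.* There are $R$ rounds of $m$ stages. The first decision after round $i<R$ means "stop" or "go on". Let $\tau$ be the first round followed by "stop", and let $\tau=R$ if there is none. The innovations of round $\tau$ form the *list* $\bar z=(z_1,\dots,z_m)$.

III. *Declaration.* The decisions encode an arbitrary set $J$ of $m$ block indices and arbitrary subsets $w_j\subset Z_j$, $j\in J$. Put $w=\bigcup_{j\in J}w_j$.

IV. *Test.* This phase has $L$ stages, and its decisions have no effect.

We have $B\asymp N^{1/3}/\ln N$ and $d\asymp N^{1/3}\ln^2N$. In particular $m\le B$. Phases I, III and IV need

$$O(Bd\ln p+m(q+\ln B)+L)=O(N^{2/3}\ln^2N)$$

stages. For large $C_0$, all four phases thus fit into $T$ stages. Any remaining stages are idle.

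For innovations in $Z$, define the gain

$$\Gamma=-\frac m3(\tau-1)+\sum_{i=1}^m\mathbf 1_w(z_i)-m\sum_{j\in J}\mathbf 1\{\sigma(w_j)\ne y_j\}+\sum_{k\in\mathrm{IV}}\Big(\mathbf 1_w(u^k)-\frac{|w|}{2N}\Big).\tag{14}$$

Put $g=-\delta\Gamma$, and extend it to $U^T$ by writing $b_w$ for $\delta\mathbf 1_w$. The objects $y,\tau,J,w$ are functions of the decisions alone. For fixed decisions, each innovation enters at most one term. Hence A.2 holds.

*Step 2. A typical sample.* Let $n_z$ be the number of observations equal to $z$. Put

$$S=\{z:n_z\ge1\},\qquad S_j=S\cap Z_j,\qquad N_j=\sum_{z\in Z_j}n_z,\qquad\beta_j=\gamma\big(N_j-\tfrac12|S_j|\big).$$

The mean $\beta=\mathsf E\beta_j$ does not depend on $j$.

The variable $N_j$ is binomial with mean in $[q/17,q/16]$, and $t=o(q)$. Bernstein's inequality gives $\mathsf P\{|N_j-\mathsf EN_j|>t\}\le2e^{-t^2/q}=2N^{-2}$. The variable $|S_j|$ is a sum of $q$ occupancy indicators. These are negatively associated, so Hoeffding's inequality applies [8] and gives the same bound for $|S_j|$. Hence, with probability at least $1-4BN^{-2}\ge1-1/N$,

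$$S_j\ne\emptyset\quad\text{and}\quad|\beta_j-\beta|\le\tfrac32\gamma t\le\tfrac1{20}\qquad\text{for all }j.\tag{15}$$

Fix a sample satisfying (15), and put $y_j^*=\sigma(S_j)$.

*Step 3. The empirical value of a list.* For $\bar z\in Z^m$ and $V\subset Z$, let $\nu(V)$ be the number of indices $i$ with $z_i\in V$. Under $F_N$, the optimal expected gain after the search, without the search fees, is

$$\Phi(y,\bar z)=\max_{J,(w_j)}\sum_{j\in J}\Big[\nu(w_j)+\gamma\sum_{z\in w_j}\big(n_z-\tfrac12\big)-m\mathbf 1\{\sigma(w_j)\ne y_j\}\Big].\tag{16}$$

Since the $n_z$ are integers,

$$\gamma\sum_{z\in w_j}\big(n_z-\tfrac12\big)\le\beta_j-\frac\gamma2|w_j\triangle S_j|,\tag{17}$$

with equality for $w_j=S_j$.

Let $y=y^*$. Replacing $S_j$ by a different set $w_j$ increases $\nu$ by at most $m$. If $\sigma(w_j)\ne y_j^*$, it incurs the penalty $m$. Otherwise $|w_j\triangle S_j|>d$ by Proposition 4, and by (17) it loses at least $\gamma d/2\ge m$. So $w_j=S_j$ is optimal, and

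$$\Phi(y^*,\bar z)=\max_J\sum_{j\in J}\big[\nu(S_j)+\beta_j\big].\tag{18}$$

The set $J$ can include every block that meets the list. Therefore (15) yields

$$\big|\Phi(y^*,\bar z)-m\beta-\nu(S)\big|\le\frac m{20}\qquad\text{for every }\bar z\in Z^m.\tag{19}$$

*Step 4. The empirical policy commits to $y^*$.* Under $F_N$, every list belongs to $S^m$. For such a list $\nu(w_j)\le\nu(S_j)$, so (16)–(18) give $\Phi(y,\bar z)\le\Phi(y^*,\bar z)$ for every $y$.

This inequality is strict if $y_j\ne y_j^*$ and $z_1\in S_j$ for some $j$. To see this, consider any $J$ in (16).

- If $j\in J$, the $j$th bracket is strictly below $\nu(S_j)+\beta_j$. Indeed, $w_j=S_j$ is penalized, and every other $w_j$ loses by (17).
- If $j\notin J$, at most $m-1$ entries of the list lie in the blocks of $J$. Some $j'\in J$ then has $\nu(S_{j'})=0$. Exchanging $j'$ for $j$ increases the sum in (18) by at least $\frac9{10}$, so $J$ is not a maximizer there.

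For any $y$, going on after the first round is worth at most

$$m\beta+m+\frac m{20}-\frac m3<m\beta+m-\frac m{20}\le\Phi(y^*,\bar z),\qquad\bar z\in S^m.$$

The empirical value after the first round is thus $\Phi(y^*,\bar z)$ if $y=y^*$. For $y\ne y^*$ it is never larger, and it is strictly smaller with positive $F_N$-probability, because every $S_j$ is nonempty.

The innovations of phase I do not enter (14). Over that phase, therefore, (2) is a plain optimization over $y$. Its unique solution is $y^*$.

*Step 5. The empirical policy keeps searching.* Now run $\pi_{F_N}$ on innovations of law $F$. Suppose that it has not yet stopped, and that round $i<R$ produces at most $m/2$ innovations in $S$. We compare the empirical values of its two options, omitting the fees already paid.

By (19), stopping is worth at most

$$m\beta+\frac m2+\frac m{20}=m\beta+\frac{33}{60}m.$$

Under $F_N$ the next list lies in $S^m$. Going on and then stopping is thus worth at least

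$$m\beta+m-\frac m{20}-\frac m3=m\beta+\frac{37}{60}m.$$

Hence the policy goes on.

Since $F(S)\le N/K\le\frac1{16}$, a round has more than $m/2$ innovations in $S$ with probability at most $2^m16^{-m/2}\le N^{-2}$. As $R\le N$, it follows that $\tau=R$ with probability at least $1-1/N$.

Given $w$, the true expectation of the last sum in (14) is $L|w|\big(\frac1K-\frac1{2N}\big)\le0$. The true expected gain of $\pi_{F_N}$ is therefore at most

$$m-\Big(1-\frac1N\Big)\frac{(R-1)m}3\le-\frac T7.$$

The policy with $y=0$, $\tau=1$ and $w=\emptyset$ has gain 0. Hence $\Delta_F(\pi_{F_N})\ge\delta T/7$. Finally, $\delta\ge(17N)^{-1/s}\ge N^{-1/s}/3$. □

For $T\ge N$ we have $\psi=N^{-1/s}$, so Theorem 2b gives a lower bound of the same order. With Theorem 3, this completes the table in Section 1.

**Corollary 1.** Let A.1–A.3 be fulfilled, $\kappa=2$ and $T=\lceil N^a\rceil$ with $\frac23<a<1$. Let $N\to\infty$.

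a. If $s\ge3$ is fixed, then the worst-case expected loss of $\pi_{F_N}$ exceeds both the minimax loss and the worst-case expected error of $\varphi(F_N)$ by a factor of exact order $N^{(1-a)(1/2-1/s)}$.

b. If $s=\lceil\log_2N\rceil$, then the latter two quantities are $o(T)$, while for suitable $g$ and $F$ the loss of $\pi_{F_N}$ is at least $T/42$ with probability tending to one.

Proof. Combine Theorems 1–4. For part a, use $N^{-1/s}/\psi=(N/H)^{1/2-1/s}$. For part b, use $N^{-1/s}\ge\frac12$ and $\sqrt s\,\psi\le\sqrt{sH/N}\to0$. □

We have not determined the exact order of the loss of $\pi_{F_N}$ for $N^{1/4}<T<C_0N^{2/3}\ln^2N$, and we do not claim that the exponent $\frac23$ is the smallest possible. The constants $C_0,N_0$ given by the proof are large. The costs in our lower bounds depend on long parts of the decision history, so better rates may hold for convex problems or for problems with a state of fixed dimension.
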